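\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\inc}{\mathrm{inc}}
\newcommand{\coh}{\mathrm{coh}}

\title{The Minimax Cost of Inclusion Consistency in Distributional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional regression with an arbitrary response estimates $P(Y\in A\mid X=x)$ for a family of sets $A$. An estimator is inclusion-consistent if a larger set never receives a smaller probability. This requirement appears to be free, because a projection enforces it without increasing the loss averaged over sets. We show that it is not free when each event must be estimated well, and we determine its cost. Consider a hierarchical composition model in $d$ covariates that is deep enough to form sums. Let $\phi_n$ be its regression rate and $s$ its lowest smoothness, capped at two. For families of $m$ sets, each comparable with at most $\Delta$ others, the minimax risk of inclusion-consistent estimation is, up to constants,
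\[
\phi_n+\min\Bigl\{\frac{\Delta}{n},\ \frac{\log m}{n},\ n^{-2s/(2s+d)}\Bigr\}.
\]
Separate regressions attain $\phi_n$ for every family, so the constraint alone brings back the curse of dimensionality. The same effect occurs for ordinary multivariate distribution functions. When no sets are specified in advance, we prove for every function class that estimating a conditional distribution is minimax equivalent to averaging the responses with weights that depend only on the covariates. The curse then holds even if every measurable event obeys the hierarchical model.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A classical way to learn a conditional distribution is to regress event indicators on the covariates \citep{foresi1995}. \citet{ren2026} recently developed this approach for networks, curves and other non-Euclidean responses. Given independent copies $\{(x_i,y_i)\}_{i=1}^n$ of $(X,Y)$ and a family $\Lambda$ of measurable subsets of a response space $(\mathcal Y,\mathscr Y)$, their target is
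\[
F_A^*(x)=P(Y\in A\mid X=x),\qquad A\in\Lambda .
\]
When $F_A^*$ is a hierarchical composition of functions of few variables, a separate neural network regression estimates it, up to logarithms, at a rate $\phi_n$ whose exponent does not involve the dimension $d$ of $X$. Separate fits may give a set a larger probability than one of its supersets. \citet{ren2026} therefore construct a joint estimator that respects the directed acyclic graph (DAG) of inclusions. The estimation term in their bound is multiplied by the average number of ancestors in the DAG, and the sets must be fixed before fitting. They name lower bounds and the choice of the sets as open directions.

Behind both directions lies one question. Can a single inclusion-consistent estimator be as accurate, on whichever event a user asks about, as a regression run for that event alone?

The usual criteria hide this question. For a loss averaged over sets with known weights, projection onto the constraint never hurts. For the largest realized error over all sets, passing to a nearest consistent estimate costs a constant factor. However, an average says little about any given member of a large family. The largest realized error need not tend to zero for any method when $\Lambda=\mathscr Y$. We therefore study the expected error at each fixed event. For separate regressions this error does not depend on $\Lambda$, so any dependence on $\Lambda$ is due to the constraint.

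\subsection{Summary of results}

\textbf{Exact minimax rates.} Let $s\in[1,2]$ be the lowest smoothness in the hierarchical model, capped at two, and put $\psi_n=n^{-2s/(2s+d)}$. Theorem~\ref{thm:main} shows that the minimax risk over DAGs with $m$ sets, each having at most $\Delta$ ancestors and descendants, is of order
\[
\phi_n+\min\{\Delta/n,\ (\log m)/n,\ \psi_n\}.
\]
The bounds match up to constants for all $n$, $m$ and $\Delta$. Inclusion consistency is free while $\min\{\Delta,\log m\}\lesssim n\phi_n$. Once this minimum reaches $n^{d/(2s+d)}$, no method improves on local averaging in all $d$ coordinates.

\textbf{Distribution functions.} For responses in $\R^u$, requiring the estimated conditional distribution function to be nondecreasing costs $\min\{u/n,\psi_n\}$, up to one logarithm in the first term (Corollary~\ref{cor:cdf}).

\textbf{Estimation without specified sets.} Theorem~\ref{thm:all} treats $\Lambda=\mathscr Y$ for an arbitrary function class and design. In the worst case, an estimator that outputs a probability measure does no better than $\sum_i w_i(x)\delta_{y_i}$ with weights chosen without seeing the responses. This covers conditional generative networks, forests and posterior predictive distributions. Their optimal rate is $\psi_n$, even when $F_A^*$ is hierarchical for every measurable $A$ (Corollary~\ref{cor:all}).

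\subsection{Related work}

\textbf{Distributional regression.} The closest works are \citet{padilla2025} and \citet{ren2026}. They prove upper bounds for indicator regression, building on the theory of composition models in \citet{schmidt2020} and \citet{kohler2021}. Forests \citep{cevid2022} and generative networks \citep{shen2025,chai2026} output probability measures directly. \citet{kunkel2026} obtain minimax rates under Fourier scores and find that the energy score leads to the rate of mean regression. The rate results among these works concern integrated or uniform losses, and our lower bounds do not contradict them.

\textbf{Order constraints.} Rearrangement improves estimates in $L^p$ norms \citep{chernozhukov2009}, and incoherent forecasts are dominated under sums of proper scores \citep{predd2009}. Projection can increase a risk measured in a different geometry \citep{freyberger2026}. Our lower bounds are polynomial in $n$ and apply to every estimator satisfying the constraint. \citet{hall2003} study order preservation for linear smoothers, where it amounts to nonnegative weights. Their motivation is also to obtain valid distribution functions. The cap at smoothness two is familiar for nonnegative kernels and from the order barrier for monotone difference schemes \citep{godunov1959}, and we borrow the use of quadratics as test functions. Our estimators need not be linear in the indicators, monotone in them, or functions of them alone. Linear methods are known to be slow on nonconvex classes \citep{donoho1998,hayakawa2020}. Theorem~\ref{thm:all} shows that all conditional distribution estimators inherit this limitation.

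\textbf{Prediction under several losses.} \citet{chernov2009} show that one forecaster can compete under $m$ mixable proper losses at an additive cost of order $\log m$. Theorem~\ref{thm:size} adapts this principle to events, using a projection in the manner of \citet{blackwell1956} and the multiplicative update of \citet{cesa2007}. The proof of Theorem~\ref{thm:degree} uses the information chain rule, as in \citet{yang1999}, but applies it separately to each comparable pair of sets.

\subsection{Notation}
Let $[n]=\{1,\ldots,n\}$, $a_+=\max\{a,0\}$ and $z_i^A=\mathbf 1\{y_i\in A\}$. The $j$th coordinate of $x$ is $x^{(j)}$. The covariate has a fixed law $\mu$, and $\|\cdot\|$ is the norm of $L^2(\mu)$. A data distribution is specified by a Markov kernel $P$, so that $F_A^*=P(A\mid\cdot)$. Function classes consist of measurable $[0,1]$-valued functions. We assume only that the $\sigma$-field $\mathscr Y$ is infinite. Thus $\mathcal Y$ can be partitioned into any finite number of nonempty measurable sets. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that may depend on $d$ and on the parameters of the function class, but never on $n$, $m$, $\Delta$, $u$ or $\mathcal Y$.

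\subsection{Outline}
Section~\ref{sec:method} defines the risks and the estimators. Section~\ref{sec:theory} gives the general theory and then specializes it to hierarchical composition models. Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendices.

\section{Methodology}
\label{sec:method}

An estimator is a family $(\widehat F_A)_{A\in\Lambda}$ of measurable $[0,1]$-valued functions of $x$ and the sample. It is \emph{inclusion-consistent} if $\widehat F_A\le\widehat F_B$ whenever $A\subseteq B$. It is \emph{coherent} if $\widehat F_A(x)=\widehat P(A\mid x)$ for a probability measure $\widehat P(\cdot\mid x)$. For a function class $\F$, define
\begin{equation}
\label{eq:risk}
R_n(\F,\Lambda)=\inf_{\widehat F}\ \sup_{(P,A):\ A\in\Lambda,\ F_A^*\in\F}\ \E_P\|\widehat F_A-F_A^*\|^2 .
\end{equation}
Restricting the infimum to inclusion-consistent or coherent estimators defines $R_n^{\inc}$ and $R_n^{\coh}$. Hence $R_n\le R_n^{\inc}\le R_n^{\coh}$. Randomization does not help, by Jensen's inequality.

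Let $r_n(\F)$ be the minimax risk for estimating $f\in\F$ from $n$ pairs $(x_i,z_i)$ with $z_i\mid x_i\sim\mathrm{Bernoulli}(f(x_i))$. If $\Lambda$ contains a set other than $\varnothing$ and $\mathcal Y$, then
\begin{equation}
\label{eq:free}
R_n(\F,\Lambda)=r_n(\F).
\end{equation}
Separate regressions give the upper bound, and a two-valued response gives the lower bound. For finite $\Lambda$, its \emph{degree} $\deg\Lambda$ is the maximum over $A\in\Lambda$ of the number of $B\in\Lambda$ with $B\subsetneq A$ or $B\supsetneq A$. We use three constructions.

\medskip\noindent\textbf{Aggregated estimator:} Let $\Lambda$ be finite and let $\G$ be a finite function class, for example a collection of clipped ReLU networks. Choose one point in each atom of the algebra generated by $\Lambda$, and let $\mathcal Q$ be the simplex of probability measures on these points. Start from $W_0\equiv1$. For $i\in[n]$, set
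\begin{align}
Q_i(\cdot\mid x)&\in\argmin_{Q\in\mathcal Q}\sum_{A\in\Lambda,\,g\in\G}W_{i-1}(A,g)\{Q(A)-g(x)\}^2,\label{eq:proj}\\
\zeta_i(A,g)&=\{g(x_i)-Q_i(A\mid x_i)\}\{z_i^A-Q_i(A\mid x_i)\},\qquad
W_i=W_{i-1}\,(1+\zeta_i/2).\nonumber
\end{align}
The output is $\widehat P=n^{-1}\sum_iQ_i$. In \eqref{eq:proj} we take the minimizer of smallest Euclidean norm. It is measurable because it is the limit of ridge-penalized minimizers.

\medskip\noindent\textbf{Priority correction:} Given preliminary estimates $(f_A)_{A\in\Lambda}$ and a total order $\succeq$ on a finite $\Lambda$, set
\begin{equation}
\label{eq:priority}
\widehat F_A(x)=\max_{B\subseteq A}\ \min_{B'\supseteq B,\ B'\succeq B}f_{B'}(x),
\end{equation}
where $B$ and $B'$ range over $\Lambda$. The result is inclusion-consistent. When two estimates conflict, the one of lower priority yields.

\medskip\noindent\textbf{Local averaging:} For $x\in[0,1]^d$ and $h>0$, let $U_x$ be the box centered at $x$ with half-widths $\min\{h,x^{(j)},1-x^{(j)}\}$. Let $\widehat P(\cdot\mid x)$ be the empirical law of the $y_i$ with $x_i\in U_x$, or $\delta_{y_1}$ if there are none. This estimator is coherent on all of $\mathscr Y$.

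\section{Theory}
\label{sec:theory}

\subsection{General upper bounds}

The first two results hold for every design law $\mu$.

\begin{theorem}
\label{thm:size}
Let $|\Lambda|=m$. For every $P$ and every $A\in\Lambda$, the aggregated estimator satisfies
\[
\E\|\widehat P(A\mid\cdot)-F_A^*\|^2\le\min_{g\in\G}\|g-F_A^*\|^2+\frac{4\log(m|\G|)}{n}.
\]
\end{theorem}

Each event pays only for its own approximation error. When the inclusion relation is sparse, the dependence on $m$ can be removed.

\begin{theorem}
\label{thm:degree}
For every function class $\F$ and every finite $\Lambda$,
\[
R_n^{\inc}(\F,\Lambda)\le r_{\lceil n/2\rceil}(\F)+\frac{2\log 2\cdot\deg\Lambda}{n}.
\]
\end{theorem}

Each additional comparable set therefore costs no more than one scalar parameter, however rich $\F$ is.

\subsection{Lower bounds}

Let $\mu$ be uniform on $[0,1]^d$ and fix $0<\gamma\le1/(24d)$. For $1\le s<2$, let $\mathcal U_s$ contain the functions $g:\R\to\R$ with H\"older norm $\|g\|_{C^s}\le\gamma$, as defined in Appendix~\ref{app:hier}. Let $\mathcal U_2$ contain the polynomials of degree at most two with coefficients in $[-\gamma,\gamma]$. Define an additive class and a class of functions of one covariate by
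\[
\mathcal A_s=\Bigl\{\tfrac12+\sum_{j=1}^dg_j(x^{(j)}):g_j\in\mathcal U_s\Bigr\},\qquad
\mathcal S_s=\Bigl\{b+g(x^{(j)}):\ \tfrac1{8d}\le b\le\tfrac12,\ g\in\mathcal U_s,\ j\in[d]\Bigr\}.
\]
Write $\mathcal O_u$ for the family of lower orthants $A(t)=\{y\in\R^u:y\le t\}$, $t\in\R^u$.

\begin{theorem}
\label{thm:lower}
There are constants $c,C>0$, depending only on $d$ and $\gamma$, with the following property. Let $s\in[1,2]$, let $n,k\ge1$ be integers, and put $\varepsilon=c\min\{k^d/n,\ k^{-2s}\}$.
\begin{enumerate}
\item[(a)] If $\mathcal Y=\R^u$ and $u\ge(k+2)^d$, then $R_n^{\inc}(\mathcal A_s,\mathcal O_u)\ge\varepsilon$.
\item[(b)] Every response space has a family $\Lambda$ with $\log|\Lambda|\le Ck^d$, $\deg\Lambda\le k^d$ and $R_n^{\inc}(\mathcal A_s,\Lambda)\ge\varepsilon$. Its DAG has only two layers.
\item[(c)] Every response space has a family $\Lambda$ with $\log|\Lambda|\le Ck^d$ and $R_n^{\coh}(\mathcal S_s,\Lambda)\ge\varepsilon$.
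\end{enumerate}
\end{theorem}

The class $\mathcal A_2$ has $2d+1$ parameters, so a comparison of two laws at the same event cannot prove this bound. We compare two different events $A\subseteq A'$ under two laws that are hard to distinguish. Under the first, $F_A^*=f$, and under the second, $F_{A'}^*=f'$. Both functions are additive, and $f'<f$ on a small cube. An inclusion-consistent estimator must err on that cube under one of the laws. The construction arranges for a typical event to have such a partner at a fixed fraction of $k^d$ cubes.

\subsection{General theory when no sets are specified}

Return to an arbitrary $\mu$. Call a binary regression rule \emph{order-preserving} if it is nondecreasing in each label $z_i$. Call it an \emph{averaging rule} if it equals $\sum_iw_i(x;x_1,\ldots,x_n)z_i$ with $w_i\ge0$ and $\sum_iw_i=1$. These are the probability weights of \citet{stone1977}. Let $r_n^{\mathrm{ord}}(\F)$ and $r_n^{\mathrm{avg}}(\F)$ be the minimax risks within the two kinds of rules.

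\begin{theorem}
\label{thm:all}
For every function class $\F$,
\[
R_n^{\inc}(\F,\mathscr Y)=r_n^{\mathrm{ord}}(\F),\qquad
r_{n+1}^{\mathrm{avg}}(\F)\le R_n^{\coh}(\F,\mathscr Y)\le r_n^{\mathrm{avg}}(\F).
\]
The lower bounds remain valid if \eqref{eq:risk} is restricted to mixtures
\begin{equation}
\label{eq:mixture}
P(\cdot\mid x)=f(x)\nu_1+\{1-f(x)\}\nu_0,\qquad f\in\F,\quad\nu_1(A)=1,\quad\nu_0(A)=0,
\end{equation}
where $\nu_0$ and $\nu_1$ are probability measures.
\end{theorem}

Thus a coherent estimator gains nothing, in the worst case, from using the responses to select variables or learn features. The two constraints can have very different costs.

\begin{example}
\label{ex:sep}
Let $\mu$ be uniform on $\{-1,1\}^d$ with $d\ge2$, and let $\F$ contain all $[0,1]$-valued functions of a single coordinate. For a universal constant $C$,
\[
R_n^{\inc}(\F,\mathscr Y)\le\frac{C\log d}{n},\qquad
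R_n^{\coh}(\F,\mathscr Y)\ge\frac{1-(n+1)e^{-d/8}}{16}.
\]
\end{example}

\subsection{Minimax rates for hierarchical composition models}

Let $\mu$ be uniform on $[0,1]^d$. Let $\HH$ be the class of $[0,1]$-valued hierarchical compositions of depth $l$ in the sense of \citet{kohler2021}; see Appendix~\ref{app:hier}. Each component has smoothness $p$ and $K$ arguments, with $(p,K)$ in a finite set $\mathcal P\subset[1,\infty)\times[d]$. Put
\[
\phi_n=\max_{(p,K)\in\mathcal P}n^{-2p/(2p+K)},\qquad
s=\min\Bigl\{2,\min_{(p,K)\in\mathcal P}p\Bigr\},\qquad
\psi_n=n^{-2s/(2s+d)}.
\]
Then $1/n\le\phi_n\le\psi_n$. The lower bound for inclusion consistency needs enough depth to add $d$ terms.

\begin{assumption}
\label{as:depth}
Some $(p,K)\in\mathcal P$ satisfies $K^{l-1}\ge d$.
\end{assumption}

\begin{theorem}
\label{thm:main}
Let $n\ge2$, $m\ge1$ and $\Delta\ge0$. Then $r_n(\HH)\asymp\phi_n$ and
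\[
\sup_{|\Lambda|\le m}R_n^{\coh}(\HH,\Lambda)\asymp\phi_n+\min\Bigl\{\frac{\log m}{n},\ \psi_n\Bigr\}.
\]
If Assumption~\ref{as:depth} holds, then also
\[
\sup_{|\Lambda|\le m,\ \deg\Lambda\le\Delta}R_n^{\inc}(\HH,\Lambda)\asymp
\phi_n+\min\Bigl\{\frac{\Delta}{n},\ \frac{\log m}{n},\ \psi_n\Bigr\}.
\]
\end{theorem}

For instance, take $d=20$, $l=6$ and $\mathcal P=\{(2,2)\}$. By \eqref{eq:free}, the unconstrained rate is always $n^{-2/3}$. The constrained rate equals $n^{-2/3}$ until $\min\{\Delta,\log m\}$ reaches $n^{1/3}$. It then grows linearly in this quantity and levels off at $n^{-1/6}$.

The hard families are large, but they can be as ordinary as the orthants defining a distribution function.

\begin{corollary}
\label{cor:cdf}
Under Assumption~\ref{as:depth}, for $\mathcal Y=\R^u$ and $n\ge2$,
\[
\phi_n+\min\Bigl\{\frac un,\psi_n\Bigr\}\lesssim R_n^{\inc}(\HH,\mathcal O_u)\le R_n^{\coh}(\HH,\mathcal O_u)
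\lesssim\phi_n+\min\Bigl\{\frac{u\log n}{n},\psi_n\Bigr\}.
\]
\end{corollary}

A term $u\log n/n$ also appears in Corollary~4 of \citet{ren2026}. There it comes from maximizing the realized error over thresholds, and it disappears at a fixed threshold. For a monotone estimator, the dependence on $u$ is already present in the expected error at a nonrandom threshold.

Definition \eqref{eq:risk} imposes the model only on the event being estimated. The last result imposes it on all events at once, as \citet{ren2026} do for their families.

\begin{corollary}
\label{cor:all}
Let $\Lambda=\mathscr Y$, and restrict \eqref{eq:risk} to laws with $F_B^*\in\HH$ for every $B\in\mathscr Y$. The minimax rate is $\phi_n$ without constraints and $\psi_n$ for coherent estimators. Under Assumption~\ref{as:depth}, it is also $\psi_n$ for inclusion-consistent estimators.
\end{corollary}

\section{Conclusion}
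\label{sec:conclusion}

Under the hierarchical model alone, an estimator cannot be inclusion-consistent, answer every event, and avoid the curse of dimensionality. Some restriction on the sets, or some further assumption on the response, is necessary. Theorem~\ref{thm:main} gives the exact allowance in terms of the size and degree of the DAG.

Several questions remain. The lower bounds in Theorem~\ref{thm:main} and Corollary~\ref{cor:cdf} use laws under which events other than the one being estimated may violate the model. When all events obey it, our upper bounds still apply, but we do not know whether they are sharp for families of intermediate size. Corollary~\ref{cor:cdf} leaves a logarithmic gap. Finally, we make no computational claims: the aggregated estimator uses a large cover, and Theorem~\ref{thm:degree} relies on a minimax theorem.

\appendix

\section{Preliminaries on Hierarchical Composition Models}
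\label{app:hier}

Write $p=q+\varsigma$ with $q\ge0$ an integer and $\varsigma\in(0,1]$. The norm $\|\varphi\|_{C^p}$ is the maximum of the supremum norms of the partial derivatives of orders $0,\ldots,q$ and the $\varsigma$-H\"older constants of those of order $q$. Fix $C_0\ge1$. A \emph{component} of type $(p,K)\in\mathcal P$ is a function $\varphi:\R^K\to\R$ with $\|\varphi\|_{C^p}\le C_0$. Components are uniformly Lipschitz because $p\ge1$.

The functions of level zero are the coordinates of $x$. A function of level $i$ is $\varphi(f_1,\ldots,f_K)$, where $\varphi$ is a component and each $f_j$ has level $i-1$. The class $\HH$ consists of the functions of level $l$ that map $[0,1]^d$ into $[0,1]$.

\begin{lemma}
\label{lem:hier}
\begin{enumerate}
\item[(a)] $\HH$ has a $\sqrt{\phi_n}$-cover $\G_n$ in the supremum norm with $\log|\G_n|\lesssim n\phi_n$.
\item[(b)] If $f\in\HH$ and $x\pm v\in[0,1]^d$, then $|f(x+v)+f(x-v)-2f(x)|\lesssim|v|^s$.
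\item[(c)] For small enough $\gamma$, we have $a+(a'-a)f\in\HH$ for all $a,a'\in[0,1]$ in each of these cases:
(i) $f=\frac12+g(x^{(1)},\ldots,x^{(K)})$ with $(p,K)\in\mathcal P$ and $\|g\|_{C^p}\le\gamma$;
(ii) $f\in\mathcal S_s$;
(iii) $f\in\mathcal A_s$ and Assumption~\ref{as:depth} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) There are finitely many composition patterns, and all components are evaluated on $[-C_0,C_0]^K$. On this cube, the components of type $(p,K)$ have $\epsilon$-entropy $O(\epsilon^{-K/p})$ in the supremum norm \citep{kt1959}. Since components are Lipschitz, replacing each by a component within distance $\epsilon$ changes the composition by $O(\epsilon)$. Take $\epsilon$ to be a small multiple of $\sqrt{\phi_n}$ and clip the cover to $[0,1]$. The claim follows from $\max_{\mathcal P}\phi_n^{-K/(2p)}=n\phi_n$.

(b) For $s=1$, use that $f$ is Lipschitz. For $s>1$, every component has a bounded $(s-1)$-H\"older gradient. The chain rule gives the same property for $f$, and Taylor's formula applies.

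(c) Fix a smooth, compactly supported $\chi:\R\to[-1,1]$ with $\chi(z)=z$ for $|z|\le1/2$. Choose $\epsilon\le1/(8d)$ so small that $b+\epsilon\chi(\sum_{j\in J}z_j)$ is a component of type $(p,K)$ for all $(p,K)\in\mathcal P$, $J\subseteq[K]$ and $b\in[0,1/2]$. When $s=2$, multiply the polynomials in $\mathcal U_2$ by a fixed smooth cutoff equal to one on $[0,1]$. In every case, the functions $g$ or $g_j$ then have $C^p$ norm $O(\gamma)$ for a suitable $(p,K)\in\mathcal P$.

Use $\epsilon^{1-l}g$, or the $d$ functions $\epsilon^{1-l}g_j$, at level one. At the remaining $l-1$ levels, use the components $\epsilon\chi(\sum_{j\in J}z_j)$ to pass values upward or add them. Assumption~\ref{as:depth} allows $d$ terms to be added. For small $\gamma$, all arguments of $\chi$ lie in $[-1/2,1/2]$. Adding the constant term of $f$ to the top component therefore represents $f$. This top component $\varphi$ takes values in $[0,1]$ on all of its domain. Hence $a+(a'-a)\varphi$ is also a component.
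\end{proof}

\section{Proofs for the General Theory}

\subsection{Proof of Theorem~\ref{thm:size}}

\begin{proof}
In \eqref{eq:proj} at $x=x_i$, move $Q_i$ toward the point mass representing the atom that contains $y_i$. First-order optimality gives
\[
\sum_{A,g}W_{i-1}(A,g)\zeta_i(A,g)\le0 .
\]
The total weight therefore never increases. All weights are positive because $|\zeta_i|\le1$, so $W_n(A,g)\le m|\G|$. Fix $(A,g)$. Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$,
\[
\sum_{i=1}^n(2\zeta_i-\zeta_i^2)\le4\log(m|\G|).
\]
The function $q_i=Q_i(A\mid\cdot)$ depends only on the first $i-1$ observations. Given these, the expectation of $2\zeta_i-\zeta_i^2$ is at least
\[
2\langle g-q_i,F_A^*-q_i\rangle-\|g-q_i\|^2=\|F_A^*-q_i\|^2-\|F_A^*-g\|^2 .
\]
Take expectations, average over $i$, and use convexity of the squared norm.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:degree}}

\begin{proof}
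\textbf{Reduction to a prior.} Replace each response by the atom containing it, so that $\mathcal Y$ is finite. The inclusion-consistent estimators form a bounded, closed and convex subset of the Hilbert space $L^2(\mu^{\otimes(n+1)}\otimes\text{counting measure on }\mathcal Y^n;\R^{\Lambda})$. An estimator that violates the constraints on a null set can be set to zero there. This subset is weakly compact. Each risk is convex and norm-continuous, hence weakly lower semicontinuous.

The minimax theorem \citep{sion1958} permits exchanging the infimum over this compact convex set with the supremum over finitely supported priors, in which the risk is linear. It thus suffices to bound the constrained Bayes risk for each finitely supported prior on admissible pairs $(P,A)$.

Draw $(\mathbf P,\mathbf A)$ from such a prior, and then draw $n+1$ observations from $\mathbf P$. The last one is used only in the analysis. Let $D_t$ denote the first $t$ observations, and define
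\[
\pi_t(B)=\Prob(\mathbf A=B\mid D_t),\qquad
Q_t^B(\cdot\mid x)=\E[\mathbf P(\cdot\mid x)\mid D_t,\mathbf A=B],\qquad
f_{t,B}=Q_t^B(B\mid\cdot).
\]
If $\pi_t(B)=0$, let $Q_t^B$ be any fixed probability measure.

\textbf{Information in one conflict.} Fix $B\subsetneq B'$ in $\Lambda$. Write $a=\pi_t(B)$, $a'=\pi_t(B')$ and $\overline Q_t=(aQ_t^B+a'Q_t^{B'})/(a+a')$. Terms with $a+a'=0$ are read as zero. Conditionally on $\mathbf A\in\{B,B'\}$, the mutual information between $\mathbf A$ and $D_{n+1}$ is at most $\log2$. The covariate $x_{t+1}$ is independent of $(\mathbf P,\mathbf A,D_t)$, so the chain rule gives
\[
\sum_{t=0}^n\E\int\bigl\{a\,\mathrm{KL}(Q_t^B\,\|\,\overline Q_t)+a'\,\mathrm{KL}(Q_t^{B'}\,\|\,\overline Q_t)\bigr\}\,d\mu
\le\{\pi_0(B)+\pi_0(B')\}\log2 .
\]
Let $\tau$ be the total variation distance between $Q_t^B(\cdot\mid x)$ and $Q_t^{B'}(\cdot\mid x)$. By Pinsker's inequality, the integrand is at least
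\[
\frac{2aa'}{a+a'}\,\tau^2\ge\min\{a,a'\}\,\tau^2 .
\]
Since $B\subset B'$, we also have $\tau\ge Q_t^B(B\mid x)-Q_t^{B'}(B\mid x)\ge f_{t,B}(x)-f_{t,B'}(x)$.

Now sum over all comparable pairs. Each $\pi_0(B)$ appears at most $\deg\Lambda$ times. There are at least $n/2$ integers between $\lceil n/2\rceil$ and $n$, so one such integer $t$ satisfies
\begin{equation}
\label{eq:conflict}
\E\sum_{B\subsetneq B'}\min\{\pi_t(B),\pi_t(B')\}\,\|(f_{t,B}-f_{t,B'})_+\|^2\le\frac{2\log2\cdot\deg\Lambda}{n}.
\end{equation}

\textbf{Resolving the conflicts.} Fix this $t$ and write $f_B=f_{t,B}$. Give higher priority to sets with larger $\pi_t$, breaking ties by a fixed rule. Define $\widehat F$ by \eqref{eq:priority}. We claim that
\[
\min_{B'\supseteq A,\ B'\succeq A}f_{B'}\le\widehat F_A\le\max_{B\subseteq A,\ B\succeq A}f_B .
\]
The first inequality follows by taking $B=A$ in \eqref{eq:priority}. For the second, fix $B\subseteq A$. If $A\succeq B$, the inner minimum in \eqref{eq:priority} is at most $f_A$. Otherwise $B\succeq A$, and the minimum is at most $f_B$. Consequently,
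\[
(\widehat F_A-f_A)^2\le\sum_{B'\supsetneq A,\ B'\succeq A}(f_A-f_{B'})_+^2+\sum_{B\subsetneq A,\ B\succeq A}(f_B-f_A)_+^2 .
\]
Multiply by $\pi_t(A)$ and sum over $A$. Each comparable pair appears once, with the smaller of its two weights. Hence $\E\|\widehat F_{\mathbf A}-f_{\mathbf A}\|^2$ is at most the left side of \eqref{eq:conflict}.

Finally, $f_{\mathbf A}$ is the conditional mean of $F_{\mathbf A}^*$ given $(D_t,\mathbf A)$, so
\[
\E\|\widehat F_{\mathbf A}-F_{\mathbf A}^*\|^2=\E\|\widehat F_{\mathbf A}-f_{\mathbf A}\|^2+\E\|f_{\mathbf A}-F_{\mathbf A}^*\|^2 .
\]
Any binary regression rule applied to $(x_i,z_i^{\mathbf A})_{i\le\lceil n/2\rceil}$ is a function of $(D_t,\mathbf A)$. The last term is therefore at most $r_{\lceil n/2\rceil}(\F)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Put $\delta=c_1\min\{(k^d/n)^{1/2},k^{-s}\}$, where $c_1=c_1(d,\gamma)>0$ is sufficiently small.

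\textbf{Splines.} Let $\beta$ be the quadratic B-spline,
\[
\beta(z)=\tfrac34-z^2\quad(|z|\le\tfrac12),\qquad
\beta(z)=\tfrac12\bigl(\tfrac32-|z|\bigr)_+^2\quad(|z|>\tfrac12).
\]
It is nonnegative, integrates to one, and has a Lipschitz derivative. Direct calculation gives
\begin{equation}
\label{eq:spline}
\sum_{i\in\mathbb Z}\beta(z-i)=1,\qquad\sum_{i\in\mathbb Z}i\,\beta(z-i)=z,\qquad\sum_{i\in\mathbb Z}i^2\beta(z-i)=z^2+\tfrac14 .
\end{equation}
Let $I=\{0,\ldots,k+1\}$ and $\beta_i(v)=\beta(kv+\frac12-i)$ for $i\in I$. On $[(r-1)/k,r/k]$, $r\in[k]$, only $\beta_{r-1},\beta_r,\beta_{r+1}$ can be nonzero, and $\beta_r\ge1/2$. For $\iota\in I^d$, let $B_\iota(x)=\prod_j\beta_{\iota_j}(x^{(j)})$. These functions sum to one on $[0,1]^d$, and $\int B_\iota\,d\mu\le k^{-d}$.

\textbf{Univariate coefficients.} We define a symmetric box $\Omega$ of integer vectors, a linear map $\omega\mapsto\alpha_\omega\in\mathbb Z^I$, and vectors $v^1,\ldots,v^k\in\Omega$. For $s=2$, take
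\begin{gather*}
\Omega=\{\omega\in\mathbb Z^3:|\omega_0|\le k^2,\ |\omega_1|\le2k,\ |\omega_2|\le1\},\\
\alpha_\omega(i)=\omega_0+\omega_1i+\omega_2i^2,\qquad v^r=(r^2-1,-2r,1).
\end{gather*}
For $s<2$, take
\begin{gather*}
\Omega=\{-d-1,\ldots,d+1\}^{\{*\}\cup I},\qquad\alpha_\omega(i)=\omega_*+\omega_i,\\
v^r_*=d,\qquad v^r_i=\min\{(i-r)^2-1,d\}-d .
\end{gather*}
In both cases $v^r$ has at most $2d+2$ nonzero entries, and
\begin{equation}
\label{eq:shape}
\alpha_{v^r}\ge-1,\qquad\alpha_{v^r}(r)=-1,\qquad\alpha_{v^r}(r\pm1)=0,\qquad\alpha_{v^r}(i)\ge d\ \text{ if }|i-r|>d .
\end{equation}

Let $g_\omega=\sum_{i\in I}\alpha_\omega(i)\beta_i$. For $s=2$, \eqref{eq:spline} shows that $g_\omega$ agrees on $[0,1]$ with a quadratic whose coefficients are $O(k^2)$. For $s<2$, we have $|g_\omega|\lesssim1$ and $|g_\omega'|\lesssim k$, and $g_\omega'$ has Lipschitz constant $O(k^2)$. Thus $\|g_\omega\|_{C^s}\lesssim k^s$. In both cases $|\alpha_\omega|\lesssim k^s$. For small $c_1$, each $\delta g_\omega$ therefore agrees on $[0,1]$ with a member of $\mathcal U_s$, and
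\begin{equation}
\label{eq:small}
\delta|\alpha_\omega(i)|\le\frac1{16d},\qquad\delta d\le\frac1{16}.
\end{equation}

\textbf{Laws and events.} The parameter is
\[
\xi=(\omega^1,\ldots,\omega^d,\vartheta)\in\Xi=\Omega^d\times\{-d,\ldots,d\}^{I^d},\qquad\log|\Xi|\lesssim k^d .
\]
Define a law $P_\xi$ for a response in $\R^{I^d}$ as follows. Given $X=x$, draw $\iota\in I^d$ with probability $B_\iota(x)$. Then draw $V$ from the density equal to
\[
1+4\delta\vartheta_\iota\ \text{ on }(0,\tfrac14],\qquad1\ \text{ on }(\tfrac14,\tfrac34],\qquad1-4\delta\vartheta_\iota\ \text{ on }(\tfrac34,1].
\]
Set $Y=Ve_\iota$, where $e_\iota$ is the coordinate vector. For $t\in[1/4,3/4]^{I^d}$,
\begin{equation}
\label{eq:cdf}
P_\xi(A(t)\mid x)=\sum_\iota B_\iota(x)\{t(\iota)+\delta\vartheta_\iota\}.
\end{equation}
Associate with $\xi$ the threshold
\[
t_\xi(\iota)=\tfrac12+\delta\sum_{j=1}^d\alpha_{\omega^j}(\iota_j)-\delta\vartheta_\iota ,
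\]
which lies in $[1/4,3/4]$ by \eqref{eq:small}. The parameter $\vartheta$ cancels in \eqref{eq:cdf}, leaving
\[
P_\xi(A(t_\xi)\mid x)=f_\xi(x):=\tfrac12+\delta\sum_{j=1}^dg_{\omega^j}(x^{(j)}),\qquad f_\xi\in\mathcal A_s .
\]

\textbf{One partner for each cube.} For $\rho\in[k]^d$, let
\[
U_\rho=\prod_j\Bigl[\frac{\rho_j-1}k,\frac{\rho_j}k\Bigr],\qquad
q_\rho(\iota)=\sum_j\alpha_{v^{\rho_j}}(\iota_j),\qquad
w_\rho=\bigl(v^{\rho_1},\ldots,v^{\rho_d},\min\{q_\rho,0\}\bigr).
\]
By \eqref{eq:shape}, $q_\rho\ge-d$, and $q_\rho(\iota)>0$ if $|\iota_j-\rho_j|>d$ for some $j$. Thus $q_\rho$ is negative at no more than $(2d+1)^d$ indices. It follows that $w_\rho\in\Xi$ has at most $N=d(2d+2)+(2d+1)^d$ nonzero entries. Translating a symmetric integer interval by one of its elements keeps at least half of its points inside. Hence
\begin{equation}
\label{eq:count}
\Xi_\rho=\{\xi\in\Xi:\xi+w_\rho\in\Xi\}\quad\text{satisfies}\quad|\Xi_\rho|\ge2^{-N}|\Xi|.
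\end{equation}

Let $\xi\in\Xi_\rho$ and $\xi'=\xi+w_\rho$. This pair has three properties.
\begin{enumerate}
\item The events are nested. Indeed, $t_{\xi'}-t_\xi=\delta(q_\rho)_+\ge0$, so $A(t_\xi)\subseteq A(t_{\xi'})$.
\item The targets have the opposite order on $U_\rho$. There, \eqref{eq:shape} gives $f_{\xi'}-f_\xi=-\delta\sum_j\beta_{\rho_j}(x^{(j)})\le-\delta/2$.
\item The two laws of the sample are within total variation distance $1/2$. The density of $V$ changes for at most $(2d+1)^d$ indices $\iota$, each of probability at most $k^{-d}$. All densities are at least $3/4$ and change by at most $4d\delta$ on a set of length $1/2$. Each change thus has $\chi^2$ divergence at most $16d^2\delta^2$. The Kullback--Leibler divergence between the sample laws is at most $16d^2(2d+1)^dn\delta^2k^{-d}\le1/2$, and Pinsker's inequality applies.
\end{enumerate}

\textbf{Summing the errors.} Consider any estimators $T_\xi^-,T_\xi^+$, indexed by $\xi\in\Xi$, such that
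\begin{equation}
\label{eq:ordered}
T_\xi^-\le T_{\xi+w_\rho}^+\qquad\text{for all }\rho\in[k]^d,\ \xi\in\Xi_\rho .
\end{equation}
Let $R=\max_{\xi,\pm}\E_\xi\|T_\xi^\pm-f_\xi\|^2$. For a pair $(\xi,\xi')$ as above, property 2 implies $(T_{\xi'}^+-f_{\xi'})-(T_\xi^--f_\xi)\ge\delta/2$ on $U_\rho$, for every sample. The sum of the two squared errors is then at least $\delta^2/8$. Integrate against the minimum of the two sample densities, which has mass at least $1/2$ by property 3. This gives
\[
\E_\xi\int_{U_\rho}(T_\xi^--f_\xi)^2d\mu+\E_{\xi'}\int_{U_\rho}(T_{\xi'}^+-f_{\xi'})^2d\mu\ge\frac{\delta^2}{16k^d}.
\]
Sum over $\rho$ and $\xi\in\Xi_\rho$. The cubes have disjoint interiors and each map $\xi\mapsto\xi+w_\rho$ is injective, so the left side sums to at most $2|\Xi|R$. By \eqref{eq:count},
\begin{equation}
\label{eq:core}
R\ge2^{-N-5}\delta^2 .
\end{equation}

\textbf{Part (a).} Take $T_\xi^\pm=\widehat F_{A(t_\xi)}$. Property 1 gives \eqref{eq:ordered}, and \eqref{eq:core} applies. If $u>(k+2)^d$, append zeros to the response and ones to the thresholds.

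\textbf{Part (b).} Choose distinct points $y_\xi^-,y_\xi^+\in(2,\infty)^{I^d}$ for $\xi\in\Xi$. They lie outside all the sets $A(t_\xi)$ and have probability zero under all our laws. Let $\Lambda$ consist of the sets
\[
A_\xi^-=A(t_\xi)\cup\{y_\xi^-\},\qquad
A_\xi^+=A(t_\xi)\cup\{y_\xi^+\}\cup\{y_{\xi-w_\rho}^-:\rho\in[k]^d,\ \xi-w_\rho\in\Xi\}.
\]
By property 1 and the added points, the strict inclusions in $\Lambda$ are exactly $A_\xi^-\subset A_{\xi+w_\rho}^+$. The DAG has two layers, degree at most $k^d$, and $2|\Xi|$ nodes. Apply \eqref{eq:core} with $T_\xi^\pm=\widehat F_{A_\xi^\pm}$.

\textbf{Part (c).} For $j=0,\ldots,d$, let
\[
t_\xi^j(\iota)=\frac38+\frac j{8d}+\delta\sum_{i=1}^j\alpha_{\omega^i}(\iota_i)-\delta\vartheta_\iota .
\]
By \eqref{eq:small}, these thresholds lie in $[1/4,3/4]$ and increase with $j$. Also $t_\xi^d=t_\xi$. Thus $A(t_\xi)$ is the disjoint union of $E_{\xi,0}=A(t_\xi^0)$ and the layers $E_{\xi,j}=A(t_\xi^j)\setminus A(t_\xi^{j-1})$, $j\in[d]$. Under $P_\xi$, their conditional probabilities are $3/8$ and $1/(8d)+\delta g_{\omega^j}(x^{(j)})$, all of which lie in $\mathcal S_s$.

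Let $\Lambda$ contain all the $E_{\xi,j}$. Given a coherent estimator, put
\[
T_\xi^\pm=\sum_{j=0}^d\widehat P(E_{\xi,j}\mid\cdot)=\widehat P(A(t_\xi)\mid\cdot).
\]
Then \eqref{eq:ordered} holds, and $R$ is at most $(d+1)^2$ times the maximal risk of $\widehat P$ on $(\mathcal S_s,\Lambda)$. Apply \eqref{eq:core} once more.

\textbf{Other response spaces.} The families in (b) and (c) generate finite algebras. Partition the given $\mathcal Y$ into nonempty measurable cells, one for each atom, and choose a point in each cell. Replace each set by the corresponding union of cells, and each response by the point corresponding to its atom. This preserves inclusions and conditional probabilities. An inclusion-consistent or coherent estimator on $\mathcal Y$ yields one of the same kind and the same risk in the original problem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

\begin{proof}
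Applying an order-preserving rule to the labels $z_i^A$ gives an inclusion-consistent estimator. Applying an averaging rule gives the coherent estimator $\sum_iw_i\delta_{y_i}$. This proves the upper bounds.

\textbf{A random event.} Fix $\lambda\in(0,1)$, put $\lambda_*=\min\{\lambda,1-\lambda\}$, and let $M\ge n^2$. Partition $\mathcal Y$ into nonempty measurable cells $J_1,\ldots,J_M$, and choose $o_j\in J_j$. For $S\subseteq[M]$, let $A_S=\bigcup_{j\in S}J_j$. If $S\ne\varnothing,[M]$, let $P_{f,S}$ be the mixture \eqref{eq:mixture} with $\nu_1$ uniform on $\{o_j:j\in S\}$ and $\nu_0$ uniform on $\{o_j:j\notin S\}$. Fix an estimator, and let $R$ be the supremum of its risk over the pairs $(P_{f,S},A_S)$.

Fix $f\in\F$ and draw $(x_i,z_i)_{i\le n}$ from the binary regression model. We compare two ways of completing the experiment. In both, $y_i=o_{j_i}$ and the loss is $\ell=\|\widehat F_{A_S}-f\|^2\in[0,1]$.

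In the first experiment, $S$ contains each index independently with probability $\lambda$. The index $j_i$ is uniform on $S$ if $z_i=1$ and on its complement otherwise. The loss is set to zero if $S$ is empty or full. The expected loss is at most $R$.

In the second experiment, $j_1,\ldots,j_n$ are independent and uniform on $[M]$, and $S^0$ contains each index independently with probability $\lambda$. All of these are independent of each other and of $(x_i,z_i)_{i\le n}$. Obtain $S=S(z)$ from $S^0$ as follows. For each index $j$ occurring among the $j_i$, reset its membership to $z_i$, where $i$ is its first occurrence. Write $\E'$ for expectation in this experiment.

Put $\sigma=|S|/M$. When the $j_i$ are distinct and $0<\sigma<1$, the likelihood ratio of the first experiment to the second is
\[
\prod_{i=1}^n\Bigl(\frac\lambda\sigma\Bigr)^{z_i}\Bigl(\frac{1-\lambda}{1-\sigma}\Bigr)^{1-z_i}
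\ge\Bigl(1-\frac{n|\sigma-\lambda|}{\lambda_*}\Bigr)_+ .
\]
The right side vanishes when $\sigma\in\{0,1\}$. In the second experiment, the probability of a repeated index is at most $n^2/(2M)$, and $\E'|\sigma-\lambda|\le1/(2\sqrt M)+n/M$. Therefore
\begin{equation}
\label{eq:reference}
\E'\ell\le R+\frac{2n}{\lambda_*\sqrt M}.
\end{equation}

\textbf{Extracting a rule.} Let $T_\lambda$ be the average of $\widehat F_{A_{S(z)}}(x)$ over $(S^0,j_1,\ldots,j_n)$ in the second experiment. This is a binary regression rule that does not depend on $f$. By Jensen's inequality, its risk is at most the right side of \eqref{eq:reference} for every $f\in\F$.

The set $S(z)$ increases with $z$, while the sample passed to $\widehat F$ does not depend on $z$. If $\widehat F$ is inclusion-consistent, then $T_\lambda$ is order-preserving. Letting $M\to\infty$ gives $r_n^{\mathrm{ord}}(\F)\le R$.

If $\widehat F$ is coherent, additivity over the cells gives
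\[
T_\lambda=\sum_{i=1}^nw_iz_i+\lambda w_0 .
\]
Here $w_i$ is the average of $\widehat P(J_{j_i}\mid x)\mathbf 1\{i\text{ is the first occurrence of }j_i\}$, and $w_0$ is the average mass of the unobserved cells. These weights are nonnegative, sum to one, and depend on neither the labels nor $\lambda$. The rule $\sum_{i\le n}w_iz_i+w_0z_{n+1}$ is thus an averaging rule for $n+1$ observations.

Fix $\eta\in(0,1/2)$. Given $z_{n+1}$, which is independent of the first $n$ observations, this rule is within $\eta$ of $T_\eta$ or of $T_{1-\eta}$. Its risk is therefore at most $R+2n/(\eta\sqrt M)+2\eta$. Let $M\to\infty$ and then $\eta\to0$ to obtain $r_{n+1}^{\mathrm{avg}}(\F)\le R$.
\end{proof}

\subsection{Proof of Example~\ref{ex:sep}}

\begin{proof}
For a subcube $U$ obtained by fixing two coordinates, put $\bar z(U)=4n^{-1}\sum_iz_i\mathbf 1\{x_i\in U\}$. Consider the order-preserving rule
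\[
T(x)=\min\Bigl\{1,\ \max_{j\in[d]}\ \min_{U\subseteq\{v:\,v^{(j)}=x^{(j)}\}}\bar z(U)\Bigr\}.
\]
Suppose $f$ depends on coordinate $j_0$, and replace each $\bar z(U)$ by its mean. The inner minimum becomes $f(x)$ for $j=j_0$ and $\min f$ for $j\ne j_0$. Hence $|T-f|\le\max_U|\bar z(U)-\E\bar z(U)|$. There are at most $2d^2$ subcubes, so Hoeffding's inequality gives the upper bound.

Next take an averaging rule for $n+1$ observations, and put $\bar x=\sum_iw_ix_i$. Under $f_j=(1+x^{(j)})/2$, its bias given the covariates is $(\bar x^{(j)}-x^{(j)})/2$. By Hoeffding's inequality, $x^\top x_i\le d/2$ for all $i$ with probability at least $1-(n+1)e^{-d/8}$. On this event, the squared bias averaged over $j$ is
\[
\frac{|\bar x-x|^2}{4d}\ge\frac{(d-x^\top\bar x)^2}{4d^2}\ge\frac1{16}.
\]
Both claims now follow from Theorem~\ref{thm:all}.
\end{proof}

\section{Proofs for Hierarchical Composition Models}

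\begin{lemma}
\label{lem:local}
For $n\ge2$, $R_n^{\coh}(\HH,\mathscr Y)\lesssim\psi_n$.
\end{lemma}

\begin{proof}
Use local averaging with $h=n^{-1/(2s+d)}$, and let $F_A^*\in\HH$. Since $U_x$ is symmetric about $x$, Lemma~\ref{lem:hier}(b) shows that the mean of $F_A^*$ over $U_x$ is $F_A^*(x)+O(h^s)$. Let $N_x$ count the covariates in $U_x$. Given $N_x\ge1$, the estimator averages $N_x$ independent Bernoulli variables with this mean. Its mean squared error at $x$ is therefore at most
\[
O(h^{2s})+\E\frac1{N_x+1}\le O(h^{2s})+\frac1{n\mu(U_x)}.
\]
Points within $1/n$ of the boundary contribute at most $2d/n$ to the integrated risk. Over the remaining cube,
\[
\int\frac{dx}{\mu(U_x)}=\Bigl(\int_{1/n}^{1-1/n}\frac{dv}{2\min\{h,v,1-v\}}\Bigr)^d\le\Bigl(\frac1{2h}+\log n\Bigr)^d\lesssim h^{-d}.
\]
The risk is $O(h^{2s}+1/(nh^d))=O(\psi_n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

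\begin{proof}
\textbf{Upper bounds.} Theorem~\ref{thm:size} with the cover $\G_n$ gives $R_n^{\coh}\lesssim\phi_n+(\log m)/n$. The case $m=1$ gives $r_n(\HH)\lesssim\phi_n$. Theorem~\ref{thm:degree} then gives $R_n^{\inc}\lesssim\phi_n+\Delta/n$, and Lemma~\ref{lem:local} supplies the bound $\psi_n$.

\textbf{The regression term.} This is the standard application of Assouad's lemma \citep[Theorem~2.12]{tsybakov2009}. Let $(p,K)$ attain the maximum defining $\phi_n$, and put $k=\lceil n^{1/(2p+K)}\rceil$. Add to $1/2$ a signed sum of $k^K$ disjoint smooth bumps of width $1/k$ and height $c'k^{-p}$ in the first $K$ coordinates. For small $c'$, all these functions lie in $\HH$ by Lemma~\ref{lem:hier}(c)(i). Changing one sign gives Kullback--Leibler divergence $O(c'^2nk^{-2p-K})\le1/2$. Hence $r_n(\HH)\gtrsim k^{-2p}\gtrsim\phi_n$. By \eqref{eq:free}, a family with one nontrivial set shows that both suprema are $\gtrsim\phi_n$.

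\textbf{The cost of the constraint.} Let $C$ be as in Theorem~\ref{thm:lower}, and put
\[
v=\min\{\Delta,\ (\log m)/C,\ n^{d/(2s+d)}\}.
\]
We must prove a lower bound of order $v/n$. If $v<1$, it follows from $\phi_n\ge1/n$. Otherwise take $k=\lfloor v^{1/d}\rfloor$. Then $2^{-d}v\le k^d\le v$ and $k^d/n\le k^{-2s}$. Under Assumption~\ref{as:depth}, Lemma~\ref{lem:hier}(c) gives $\mathcal A_s\subseteq\HH$. Theorem~\ref{thm:lower}(b) thus provides an admissible family with $R_n^{\inc}\gtrsim v/n$.

For coherent estimators, omit $\Delta$ from the definition of $v$ and use Theorem~\ref{thm:lower}(c). The required inclusion $\mathcal S_s\subseteq\HH$ holds without Assumption~\ref{as:depth}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:cdf}}

\begin{proof}
For the lower bound, repeat the preceding argument with $v=\min\{u/3^d,n^{d/(2s+d)}\}$ and Theorem~\ref{thm:lower}(a).

By Lemma~\ref{lem:local}, it remains to attain $\phi_n+u\log n/n$. Set aside the first $n_1=\lfloor n/2\rfloor$ responses. For $t\in\R^u$, let $t_j^-$ be the largest of their $j$th coordinates that is at most $t_j$, or $-\infty$ if there is none. Let $t_j^+$ be the smallest that exceeds $t_j$, or $+\infty$. Then
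\[
A^-=\prod_j(-\infty,t_j^-]\ \subseteq\ A=A(t)\ \subseteq\ A^+=\prod_j(-\infty,t_j^+).
\]
For a new response $Y$, each of the events $t_j^-<Y^{(j)}\le t_j$ and $t_j<Y^{(j)}<t_j^+$ has unconditional probability at most $1/(n_1+1)$. Indeed, $Y^{(j)}$ must then be the unique closest value to $t_j$ on its side among $n_1+1$ exchangeable values. Consequently,
\[
\E\|F_{A^\pm}^*-F_A^*\|^2\le\Prob(Y\in A^+\setminus A^-)\le\frac{2u}{n_1+1}.
\]
As $t$ varies, there are at most $2(n_1+1)^u$ sets $A^\pm$. Run the aggregated estimator for this family on the remaining observations, using the cover $\G_n$. If $F_A^*\in\HH$, then Theorem~\ref{thm:size}, applied conditionally, and the last display give
\[
\E\|\widehat P(A^\pm\mid\cdot)-F_A^*\|^2\lesssim\phi_n+\frac{u\log n}n .
\]
The value $\widehat P(A\mid x)$ lies between $\widehat P(A^-\mid x)$ and $\widehat P(A^+\mid x)$. Its squared error is therefore at most the sum of their squared errors.
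\end{proof}

\subsection{Proof of Corollary~\ref{cor:all}}

\begin{proof}
The upper bounds follow from $r_n(\HH)\lesssim\phi_n$ and Lemma~\ref{lem:local}. Under a mixture \eqref{eq:mixture}, every measurable $B$ satisfies
\[
F_B^*=\nu_0(B)+\{\nu_1(B)-\nu_0(B)\}f .
\]
This function belongs to $\HH$ in each case of Lemma~\ref{lem:hier}(c). Such mixtures therefore lie in the restricted model. The unconstrained lower bound follows by taking $\nu_0,\nu_1$ to be point masses and using the bump functions from the proof of Theorem~\ref{thm:main}.

By the upper bounds in Theorem~\ref{thm:all}, and by Theorem~\ref{thm:lower} with $k\asymp n^{1/(2s+d)}$,
\[
r_n^{\mathrm{ord}}(\mathcal A_s)\ge R_n^{\inc}(\mathcal A_s,\mathscr Y)\gtrsim\psi_n,\qquad
r_{n+1}^{\mathrm{avg}}(\mathcal S_s)\ge R_{n+1}^{\coh}(\mathcal S_s,\mathscr Y)\gtrsim\psi_n .
\]
The last assertion of Theorem~\ref{thm:all} transfers these bounds to the mixtures with $f\in\mathcal A_s$ and $f\in\mathcal S_s$, respectively. Cases (iii) and (ii) of Lemma~\ref{lem:hier}(c) complete the proof.
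\end{proof}

\end{document}
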